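\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,mathtools,amsfonts}

\newcommand{\STAB}{\mathrm{STAB}}
\renewcommand{\TH}{\mathrm{TH}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cP}{\mathcal{P}}

\title{A direct approach to Instrumental inequalities\\ with a binary instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental inequalities test whether a variable can serve as an instrument
for the estimation of a causal effect. A quantum common cause can violate some
of them. Poderini, Chaves, Agresti, Carvacho and Sciarrino showed that this
never happens for a binary instrument, whatever the numbers of outcomes. Their
proof rests on the theory of perfect graphs, and the shortest alternative we
know rests on a matching or coupling theorem. In this work we give a proof that
needs neither. It singles out one outcome and compares four sums of two
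coefficients, and it applies to every weighted inequality and to the Lov\'asz
bound. We also replace by a short count their case analysis of the odd cycles of
the exclusivity graph. The same count determines which cycles occur for all
cardinalities.
\end{abstract}

\section{INTRODUCTION}
A correlation between two variables $A$ and $B$ may be produced by a hidden
common cause as well as by an influence of one on the other. An instrumental
variable $X$ helps to tell these explanations apart, provided that it is
independent of the common cause and acts on $B$ only through $A$. These
assumptions have observable consequences. Pearl \cite{pearl} found the first of
them, and Bonet \cite{bonet} showed that a further inequality appears when the
instrument takes three values. If the common cause is a quantum state, Pearl's
inequalities remain valid \cite{henson}, while Bonet's can be violated
\cite{chaves,himbeeck}.

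For a binary instrument, quantum violations were excluded in \cite{himbeeck} for
some numbers of outcomes. Poderini et al.\ \cite{poderini} excluded them for all
numbers of outcomes, which is the main general theorem of their paper. Working
with the exclusivity graphs of \cite{csw}, they check that the relevant graph
has no induced odd cycle or anticycle of length at least five. They then apply
the strong perfect graph theorem \cite{spgt} and the equality between the theta
body and the stable set polytope of a perfect graph \cite{gls}.

Their argument can be lightened. The graph is the complement of a bipartite
graph, so the weighted K\H{o}nig--Egerv\'ary theorem \cite{schrijver} is enough.
This is the simplest earlier route known to us, and its probabilistic form is
familiar in causal inference. Kaido and Ponomarev \cite{kaido} point out that
sharp tests for binary instruments follow from Artstein's coupling theorem, Song
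et al.\ \cite{song} characterize the categorical model through Strassen's
theorem, and Miranda \cite{miranda} uses network flows. Polyhedral analyses of
binary instruments are given in \cite{bhadane}, for binary $B$, and in
\cite{boushehrian}, through the extreme rays of a dual cone.

The purpose of this paper is to prove the theorem without any of these tools.
Given an arbitrary inequality, we read off from its coefficients a combination
of Pearl's inequalities and normalization conditions that implies it. Bounding a
linear function in this way is the usual idea of a dual certificate. What we
add is a closed formula for the certificate, so that no theorem is needed to
guarantee its existence.

We begin by recalling the instrumental scenario and its exclusivity graph. We
then give the proof, which occupies Section~\ref{sec:binary}, and turn to the
other general result of \cite{poderini}, on the odd cycles that arise for binary
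outcomes. Reformulations and extensions are proved in the supplemental material.

\section{INSTRUMENTAL VARIABLES WITH CLASSICAL AND QUANTUM COMMON CAUSES}
Let $X$, $A$ and $B$ take $l$, $m$ and $n$ values respectively, numbered from
$0$, with $l,m,n\ge2$. A deterministic strategy is a pair of functions $a=f(x)$
and $b=g(a)$. A distribution $p(ab|x)$ is \emph{classical} if it is a mixture of
deterministic strategies. It is \emph{quantum} if
\begin{equation}
  p(ab|x)=\tr\left[\rho\,(M_{a|x}\otimes N_{b|a})\right],
\end{equation}
where $\rho$ is a state and $M_{a|x}$, $N_{b|a}$ are positive operators with
$\sum_a M_{a|x}=I$ and $\sum_b N_{b|a}=I$.

We call $\cP$ the set of nonnegative vectors $p$ such that
\begin{align}
  \sum_{a,b}p(ab|x)&\le1 \quad\text{for every } x, \label{eq:norm}\\
  \sum_b\max_x p(ab|x)&\le1 \quad\text{for every } a. \label{eq:pearl}
\end{align}
Condition \eqref{eq:pearl} is Pearl's inequality. Equivalently, for every $a$
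there is a probability distribution $r_a$ with
\begin{equation}
  p(ab|x)\le r_a(b)\quad\text{for all } b,x. \label{eq:dom}
\end{equation}
Quantum distributions belong to $\cP$, as observed in \cite{henson}: since
$M_{a|x}\le I$, one can take $r_a(b)=\tr[\rho\,(I\otimes N_{b|a})]$.

An instrumental inequality is an upper bound, valid for all classical
distributions, on a linear function
\begin{equation}
  I_w(p)=\sum_{x}\sum_{a,b}w_x(a,b)\,p(ab|x).
\end{equation}
Adding a constant to all the coefficients shifts $I_w$ by the same amount on
every normalized distribution. We may therefore assume $w\ge0$.

\section{THE EXCLUSIVITY GRAPH AND ITS BOUNDS}
The exclusivity graph $G$ of the scenario \cite{poderini} has the events $ab|x$
as its vertices. Two distinct events $ab|x$ and $a'b'|x'$ are adjacent when
\begin{equation}
  x=x' \qquad\text{or}\qquad (a=a' \text{ and } b\ne b'). \label{eq:edges}
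\end{equation}
A set of pairwise nonadjacent vertices is \emph{stable}. We write $\STAB(G)$ for
the convex hull of the indicator vectors of the stable sets, and $\alpha(G,w)$
for the largest weight of a stable set.

The events produced by a deterministic strategy form a stable set. Conversely, a
stable set prescribes at most one $a$ for each $x$ and at most one $b$ for each
$a$, so it extends to a deterministic strategy. Hence $\alpha(G,w)$ is the
classical maximum of $I_w$.

The theta body $\TH(G)$ consists of the vectors $p_v=(\Psi\cdot\Phi_v)^2$, where
$\Psi$ and the $\Phi_v$ are real unit vectors and $\Phi_u\cdot\Phi_v=0$ for
adjacent $u,v$. The maximum of $I_w$ on it is the Lov\'asz number $\theta(G,w)$.
We have
\begin{equation}
  \STAB(G)\subseteq\TH(G)\subseteq\cP. \label{eq:chain}
\end{equation}
The first inclusion is standard.\footnote{If $p$ is a mixture of stable sets $S$
with probabilities $\mu_S$, take orthonormal vectors $e_S$ and put
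$\Psi=\sum_S\sqrt{\mu_S}\,e_S$ and
$\Phi_v=p_v^{-1/2}\sum_{S\ni v}\sqrt{\mu_S}\,e_S$. When $p_v=0$, let $\Phi_v$ be
a new basis vector.} For the second, the left-hand sides of \eqref{eq:norm} and
\eqref{eq:pearl} are sums over pairwise adjacent events, so Bessel's inequality
bounds them by $1$. As in \cite{poderini}, a graph is called \emph{perfect} if
$\alpha=\theta$ on each of its induced subgraphs, that is, for all weights in
$\{0,1\}$.

\section{DIRECT METHOD APPLIED TO THE INSTRUMENTAL SCENARIO}

\subsection{THE BINARY INSTRUMENT}\label{sec:binary}
We now prove the main result: \emph{for $l=2$, any $m,n$ and any weights
$w\ge0$,}
\begin{equation}
  I_w(p)\le\alpha(G,w)\qquad\text{\emph{for every} } p\in\cP. \label{eq:main}
\end{equation}

Write $\alpha=\alpha(G,w)$. Two nonadjacent events form a stable set, so by
\eqref{eq:edges}
\begin{equation}
  w_0(a,b)+w_1(a',b')\le\alpha
  \qquad\text{whenever } a\ne a' \text{ or } b=b'. \label{eq:pair}
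\end{equation}
Label the outcomes so that $w_0$ is largest at $(a,b)=(0,0)$, and put
\begin{equation}
  s_x=\max_{a\ne0,\;b}w_x(a,b),\qquad h_x(b)=\max\{w_x(0,b),\,s_x\}.
  \label{eq:cert}
\end{equation}
Then $h_0(b)+h_1(b)$ is one of the four sums
\[
  w_0(0,b)+w_1(0,b),\qquad w_0(0,b)+s_1,\qquad s_0+w_1(0,b),\qquad s_0+s_1.
\]
The first three are at most $\alpha$ by \eqref{eq:pair}. So is the fourth,
because $s_0+s_1\le w_0(0,0)+s_1$. Thus
\begin{equation}
  h_0(b)+h_1(b)\le\alpha\qquad\text{for every } b. \label{eq:key}
\end{equation}
Every coefficient $w_x(a,b)$ is at most $s_x$, apart from an excess
$h_x(b)-s_x\ge0$ when $a=0$. Conditions \eqref{eq:norm} and \eqref{eq:dom}
therefore give
\begin{equation}
  \sum_{a,b}w_x(a,b)\,p(ab|x)
  \;\le\; s_x+\sum_b\bigl(h_x(b)-s_x\bigr)\,r_0(b)
  \;=\;\sum_b h_x(b)\,r_0(b).
\end{equation}
Adding the cases $x=0$ and $x=1$ and using \eqref{eq:key}, we obtain
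$I_w(p)\le\alpha$. This completes the proof.

\medskip
Since $\cP$ contains the quantum distributions, \emph{no instrumental inequality
with a binary instrument has a quantum violation}. By \eqref{eq:chain} we also
have $\theta(G,w)=\alpha(G,w)$ for every $w\ge0$, and in particular $G$ is
perfect. Stated in terms of sets, the result is $\STAB(G)=\TH(G)=\cP$; the
routine translation is written out in the supplemental material.

\subsection{CYCLES IN THE INSTRUMENTAL GRAPH}\label{sec:cycles}
For $l\ge3$ the graph contains an induced pentagon, which gives Bonet's
inequality
\begin{equation}
  p(00|0)+p(01|2)+p(00|1)+p(10|1)+p(11|0)\le2. \label{eq:bonet}
\end{equation}
By propagating labels around a hypothetical cycle, Poderini et al.\ show that no
longer odd cycle occurs when $m=n=2$. This is the case $m=2$ of the following
bound: \emph{for any $l,m,n$, an induced cycle of length $N\ge5$ in $G$
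satisfies $N\le3m$.}

To see this, group the vertices of the cycle into \emph{blocks} according to
their value of $a$. A vertex $v$ cannot share its value of $x$ with both of its
neighbors, since the three would form a triangle. So its block contains a vertex
with a different $b$. Split this block into the vertices with the same $b$ as
$v$ and the remaining ones. The two parts are nonempty and, by \eqref{eq:edges},
completely joined to each other. With four or more vertices, this would produce
a vertex of degree at least three or a $4$-cycle, and the cycle has neither.
Hence every block has two or three vertices, and $N\le3m$.

The blocks also identify the pentagons. A pentagon consists of a path of three
events with a common $a$, whose two ends have the same $b$, and a path of two
events with another $a$. The two edges between the paths join events with equal
$x$. After relabelling $x$, $a$, and $b$ separately for each $a$, this is
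\eqref{eq:bonet}. For binary outcomes, Bonet's is therefore the only inequality
that comes from an odd cycle of length at least five.

Counting the settings as well, as we do in the supplemental material, gives an
exact criterion. \emph{For $N\ge5$, the graph $G$ has an induced $N$-cycle if
and only if}
\begin{equation}
  N\le\min\{2l,\;3m,\;l+m\}. \label{eq:cycles}
\end{equation}
Cycles of length $7$, $9$ and $11$ thus appear at $(l,m)=(4,3)$, $(6,3)$ and
$(7,4)$, in agreement with the examples and numerical findings of
\cite{poderini}, and $n=2$ always suffices.

\section{DISCUSSION}
We have shown that the absence of quantum violations for a binary instrument
follows from a comparison of four sums. The feature of the scenario that makes
this possible is that events with different settings can exclude each other only
when they share the value of $a$. For a given inequality, Pearl's condition is
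then needed at a single value of $a$, one where $w_0$ is largest. Quantum theory
enters only through that condition, so the conclusion extends to all generalized
probabilistic theories, in which it is known to hold \cite{henson}.

The argument also shows what changes with a third setting. The two events that
realize $s_0$ and $s_1$ may be exclusive, and we removed this conflict by
replacing the first with an event having $a=0$. In \eqref{eq:bonet} the
conflicting events are $11|0$ and $10|1$, and both available replacements, $00|0$
and $00|1$, are excluded by $01|2$. Bonet's pentagon is thus exactly a failure
of that step. For $l\ge3$ Pearl's inequalities still describe the correlations
obtainable from no-signalling resources \cite{polino}, but these form a strictly
larger set than the classical one.

\begin{thebibliography}{99}
\bibitem{pearl} J. Pearl, On the testability of causal models with latent and
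instrumental variables, \emph{Proc.\ UAI} (1995), 435--443.
\bibitem{bonet} B. Bonet, Instrumentality tests revisited, \emph{Proc.\ UAI}
(2001), arXiv:1301.2258.
\bibitem{henson} J. Henson, R. Lal and M. F. Pusey, Theory-independent limits on
correlations from generalized Bayesian networks, \emph{New J. Phys.} 16, 113043
(2014).
\bibitem{chaves} R. Chaves et al., Quantum violation of an instrumental test,
\emph{Nature Physics} 14, 291--296 (2018).
\bibitem{himbeeck} T. Van Himbeeck et al., Quantum violations in the
Instrumental scenario and their relations to the Bell scenario, \emph{Quantum}
3, 186 (2019).
\bibitem{poderini} D. Poderini, R. Chaves, I. Agresti, G. Carvacho and
F. Sciarrino, Exclusivity graph approach to Instrumental inequalities,
\emph{Proc.\ UAI} (2019), arXiv:1909.09120.
\bibitem{csw} A. Cabello, S. Severini and A. Winter, Graph-theoretic approach to
quantum correlations, \emph{Phys.\ Rev.\ Lett.} 112, 040401 (2014).
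\bibitem{spgt} M. Chudnovsky, N. Robertson, P. Seymour and R. Thomas, The strong
perfect graph theorem, \emph{Ann.\ of Math.} 164, 51--229 (2006).
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric
Algorithms and Combinatorial Optimization}, Springer (1988).
\bibitem{schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra
and Efficiency}, Springer (2003).
\bibitem{kaido} H. Kaido and K. Ponomarev, Testing exclusion and shape
restrictions in potential outcomes models, arXiv:2512.20851.
\bibitem{song} Y. Song, F. R. Guo, K. C. G. Chan and T. S. Richardson, The
categorical instrumental variable model: characterization, partial
identification, and statistical inference, arXiv:2405.09510.
\bibitem{miranda} R. E. Miranda, On the falsification of instrumental variable
models for heterogeneous treatment effects, arXiv:2601.14464.
\bibitem{bhadane} S. Bhadane, J. M. Mooij, P. Boeken and O. Zoeter, Revisiting
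the Berkeley admissions data: statistical tests for causal hypotheses,
arXiv:2502.10161.
\bibitem{boushehrian} A. Boushehrian, M. R. Badri, S. Akbari and N. Kiyavash,
Fundamental limits and optimal methods for sharp analytical causal bounds in
instrumental variable models, arXiv:2604.12802.
\bibitem{polino} E. Polino et al., Quantum violation of Causal Friendliness in
the instrumental scenario, arXiv:2611.17431.
\end{thebibliography}

\clearpage
\section*{SUPPLEMENTAL MATERIAL}

\subsection*{For $l=2$ every quantum distribution is classical.}
Suppose that some $p\in\cP$ lies outside the polytope $\STAB(G)$. Then there is
a real vector $w$ for which $w\cdot p$ exceeds the weight of every stable set.
Let $w^+$ be its positive part. Subsets of stable sets are stable, so the
largest $w$-weight of a stable set equals $\alpha(G,w^+)$. Since $p\ge0$, we get
$w^+\cdot p\ge w\cdot p>\alpha(G,w^+)$, contradicting \eqref{eq:main}. Together
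with \eqref{eq:chain}, this gives $\STAB(G)=\TH(G)=\cP$.

A normalized $p\in\cP$, and in particular a quantum distribution, is therefore a
mixture of stable sets. A stable set has at most one event for each $x$, and
normalization forces those occurring in the mixture to have exactly one. They
are thus deterministic strategies.

\subsection*{For $l=2$ the proof gives an optimal cover by cliques.}
Perfection is often expressed by saying that every induced subgraph $H$ can be
covered by $\alpha(H)$ cliques. This form can also be read from
\eqref{eq:cert}. Let the weights be nonnegative integers. For $x=0,1$, take
$s_x$ copies of the clique of all events with setting $x$. For
$j=1,\dots,\alpha-s_0-s_1$, take the clique that contains, for each $b$, the
event $0b|0$ if $j\le h_0(b)-s_0$ and the event $0b|1$ otherwise.

These are $\alpha$ cliques in all. By \eqref{eq:key}, they cover $0b|0$ exactly
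$h_0(b)$ times and $0b|1$ exactly $\alpha-h_0(b)\ge h_1(b)$ times. Every other
event $ab|x$ is covered $s_x$ times. Each vertex is therefore covered at least
as often as its weight, and weights in $\{0,1\}$ give the claim.

\subsection*{An induced $N$-cycle exists exactly when $N\le\min\{2l,3m,l+m\}$.}
Consider an induced cycle of length $N\ge5$ with $k$ blocks. By
Section~\ref{sec:cycles}, each block is connected and has two or three vertices,
so it is an arc of the cycle, and
\[
  2k\le N\le3k,\qquad 2\le k\le m.
\]
Each of the $k$ edges between consecutive arcs joins events with different $a$,
and hence with the same $x$. No other pair of vertices shares a setting. Indeed,
such a pair would be an edge inside an arc and would contain an end of that arc.
That end shares its setting with a vertex outside the arc, so there would be a
triangle. The cycle therefore uses exactly $N-k$ settings, and $N-k\le l$. It
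follows that $N\le3m$, $N\le l+m$ and $N\le2(N-k)\le2l$.

Conversely, assume \eqref{eq:cycles} and put $k=\min\{m,\lfloor N/2\rfloor\}$.
Then $2k\le N\le3k$ and $N-k=\max\{N-m,\lceil N/2\rceil\}\le l$. Cut an
$N$-cycle into $k$ arcs of two or three vertices. Give each arc its own value of
$a$, and let $b$ alternate between $0$ and $1$ along it. Give a common setting to
the two ends of each edge between arcs, and otherwise use distinct settings,
$N-k$ in all. The resulting events are distinct, and by \eqref{eq:edges} their
adjacencies are exactly those of the cycle.

\subsection*{No instrumental graph has an induced odd anticycle with $N\ge7$.}
Suppose that $N\ge7$ is odd and that $v_0,\dots,v_{N-1}$ are distinct events,
nonadjacent exactly when their indices are consecutive modulo $N$. If the
adjacent events $v_i$ and $v_{i+2}$ had different values of $a$, they would share
a setting $x$. Any common neighbor would differ in $a$ from one of them, so it
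would have the setting $x$ too. This is impossible, because $v_{i+4}$ and
$v_{i+5}$ are common neighbors and are not adjacent.

Hence $v_i$ and $v_{i+2}$ have the same $a$ and, as $N$ is odd, so do all the
events. Consecutive events are nonadjacent, so all the events also have the same
$b$. The adjacent events $v_0$ and $v_2$ must then have the same $x$. They
therefore coincide, which is a contradiction.

\end{document}
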